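\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{exa}{Example}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathds{1}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Averaged Controllability to Rest of Time-Fractional Schr\"odinger Equations: A M\"untz Criterion for the Random Diffusivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic Caputo system of order $\alpha\in(0,1)$ is never controllable to rest. We determine when the average of a time-fractional Schr\"odinger equation with a real random diffusivity is. The control is deterministic and bounded, and acts on a subset of positive, non-full measure of a bounded Lipschitz locally star-shaped domain. It is either multiplied by the diffusivity or added to the Riemann--Liouville form of the equation. We prove that the average is controllable to rest if and only if the Laplace transform in time of the fractional characteristic function is meromorphic of order at most one, with nonzero poles satisfying M\"untz's condition. This criterion depends neither on the control time nor on the control set. No other random gain in front of the control enlarges the class of laws, and a constant gain in the Caputo form never gives controllability to rest. The class is empty for $\alpha<1/2$, consists of explicit symmetric discrete laws for $\alpha=1/2$, and is weakly dense among all laws for $\alpha>1/2$. On smooth domains we also treat Dirichlet boundary controls. For each $\alpha\ge1/2$, one explicit law allows control to rest from any nonempty open part of the boundary. For $\alpha>1/2$, a dense set of laws allows it from any part that observes the wave equation.
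\end{abstract}

\section{Introduction}
Time-fractional Schr\"odinger equations describe quantum propagation with memory \cite{naber}. Because of the memory, a state that vanishes at time $T$ generally starts moving again once the control is switched off. L\"u and Zuazua \cite{LZfrac} proved that this is unavoidable: a Caputo system of order $\alpha\in(0,1)$ is never controllable to rest, even in finite dimension with full actuation. B\'arcena-Petisco, Chorfi, Et-tahri and Maniar \cite{BCEM} recently made the diffusivity random, and asked for which laws the \emph{average} of the state can be made to vanish at time $T$. Here we ask whether the average can be made to vanish for all $t\ge T$.

Let $G\subset\mathbb R^d$ be a bounded connected Lipschitz domain, $G_0\subset G$ a measurable set, $\alpha\in(0,1)$, and $\xi$ a real random variable. We consider
\begin{equation}\label{sys}
\begin{cases}
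\partial^\alpha_{0,t}y-\xi\ii\Delta y=b\,\one_{G_0}u,&\text{in }(0,\infty)\times G,\\
y=0,&\text{on }(0,\infty)\times\partial G,\\
y(0,\cdot)=y_0,&\text{in }G,
\end{cases}
\end{equation}
where $\partial^\alpha_{0,t}$ is the Caputo derivative. The datum $y_0\in L^2(G)$ and the control $u\in L^\infty((0,T)\times G_0)$ are deterministic, and $u=0$ for $t>T$. The \emph{gain} $b$ is a complex random variable with $\E[|b|/(1+|\xi|)]<\infty$. The system of \cite{BCEM} has $b=1$. For $b=\ii\xi$ the equation reads $\partial^\alpha_{0,t}y=\ii\xi(\Delta y+\one_{G_0}u)$, so that the uncertain quantity is the time scale of the whole controlled system.

We study two other ways of acting on the same free dynamics. The first adds the control to the Riemann--Liouville form of the equation:
\begin{equation}\label{sysRL}
\partial_ty-\xi\ii D^{1-\alpha}_{0,t}\Delta y=\one_{G_0}u,\qquad y|_{\partial G}=0,\qquad y(0,\cdot)=y_0 .
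\end{equation}
By definition, this is \eqref{sys} with $b=1$ and with $u$ replaced by its fractional integral $I^{1-\alpha}_{0,t}u$. The second is boundary control. For smooth $\partial G$, a nonempty open set $\Gamma_0\subset\partial G$ and $u\in L^\infty(0,T;L^2(\Gamma_0))$, it reads
\begin{equation}\label{sysB}
\partial^\alpha_{0,t}y-\xi\ii\Delta y=0,\qquad y|_{\partial G}=\one_{\Gamma_0}u,\qquad y(0,\cdot)=y_0 .
\end{equation}

An example shows what averaging can do. For $\frac12<\alpha<1$, let $\xi_\alpha$ have the density
\begin{equation}\label{lamperti}
\rho_\alpha(x)=\frac1\pi\,\frac{\sin(\frac{\pi}{2\alpha})\,|x|^{1/\alpha-1}}{1+2\cos(\frac\pi{2\alpha})|x|^{1/\alpha}+|x|^{2/\alpha}},
\end{equation}
and let $\xi_{1/2}$ be a Rademacher variable. We shall see that $\E[E_{\alpha,1}(-\ii\xi_\alpha t^\alpha)]=e^{-t}$. The free average $\tilde y=\E y$ therefore solves $\partial_t\tilde y+(-\Delta)^{1/\alpha}\tilde y=0$. Every realization has memory, but the average has none.

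For a general law, the answer is expressed through the fractional characteristic function $\varphi^{(\xi)}_{\alpha,1}(s)=\E[E_{\alpha,1}(\ii s\xi)]$ of \cite{BCEM}. We set
\begin{equation}\label{Phi}
\Phi(p)=\int_0^\infty e^{-pt}\varphi^{(\xi)}_{\alpha,1}(-t^\alpha)\dd t=\E\Big[\frac{p^{\alpha-1}}{p^\alpha+\ii\xi}\Big],\qquad\Re p>0 .
\end{equation}
We write $\xi\in\M_\alpha$ when $\Phi$ extends to $\mathbb C$ as a meromorphic function of order at most one whose poles $p_j$ are nonzero and satisfy $\sum1/|p_j|<\infty$.

Our main result is Theorem \ref{thm:main}. Assume that $G$ is locally star-shaped and $0<|G_0|<|G|$, and fix any $T>0$. Then the condition $\xi\in\M_\alpha$ is necessary and sufficient for the averaged controllability to rest of \eqref{sys} with $b=\ii\xi$. It is also necessary and sufficient for that of \eqref{sysRL}, and for the existence of some gain that makes \eqref{sys} averaged controllable to rest. No moment or regularity assumption is made on the law.

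Theorem \ref{thm:class} describes the class. It is empty for $\alpha<\frac12$. For $\alpha=\frac12$, it consists of the symmetric laws carried by a set of nonzero points $\pm x_j$ with $\sum x_j^{-2}<\infty$. For $\alpha>\frac12$, it is weakly dense among all laws, although it contains no normal, Cauchy or Dirac law. Thus, for $\alpha>\frac12$, a perturbation of the law that is arbitrarily small in the weak topology removes the obstruction of \cite{LZfrac} for the averages of the two systems above.

The way in which the control enters matters. With $b=1$, system \eqref{sys} is never averaged controllable to rest (Theorem \ref{thm:unit}). For $\xi\in\M_\alpha$ and locally star-shaped $G$, it is nevertheless null averaged controllable in the sense of \cite{BCEM}, at any time and from any set of positive measure (Corollary \ref{cor:terminal}). For the boundary system \eqref{sysB}, some law gives averaged controllability to rest if and only if $\alpha\ge\frac12$. Such laws are dense if $\alpha>\frac12$ and the wave equation is observable from $\Gamma_0$ (Corollary \ref{cor:boundary}).

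The proof of sufficiency turns rest into a moment problem for the exponents $\lambda_n^{1/\alpha}p_j$, where $\lambda_n$ are the Dirichlet eigenvalues. This double family may have repetitions and arbitrary clusters, and it need not satisfy M\"untz's condition. For each fixed $n$ we solve the problem by a contour integral that requires no gap between the poles, with a cost that decays exponentially in $\lambda_n^{1/\alpha}$. We then separate the spatial modes with a spectral inequality, treating each dyadic block only once.

Section \ref{sec2} collects the preliminaries, and Section \ref{sec3} contains the negative results. Section \ref{sec4} describes $\M_\alpha$. Sections \ref{sec5} and \ref{sec6} construct the interior and boundary controls. Section \ref{sec7} lists some open questions.

\subsection*{State of the art on averaged control and control to rest}
Averaged control was introduced in \cite{zuazua}. For $\alpha=1$, L\"u and Zuazua \cite{LZav} observed that a Cauchy diffusivity turns the averaged Schr\"odinger equation into the heat equation, and further laws were treated in \cite{BE}. The link between the Rademacher law at $\alpha=\frac12$ and the biharmonic heat equation was noticed in \cite{BCEM}. The family \eqref{lamperti} joins these two cases. The law of $\xi_\alpha^2$ is the one introduced by Lamperti \cite{lamperti}.

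The use of singularities of Laplace transforms to rule out rest goes back at least to Ivanov and Pandolfi \cite{IP}. We refer to \cite{LZfrac} and to the survey \cite{survey} for Caputo equations. Even terminal null controllability fails for the Caputo heat equation when the controls are bounded in time and the control region is not dense \cite{CEM}. That paper also shows that the lemma from which the example in \cite[Proposition 5.2]{BCEM} is derived cannot hold. We use none of the positive controllability results of \cite{BCEM}. We know of no earlier result on averaged controllability to rest for time-fractional equations.

Our constructions use several classical ideas. These are the moment method \cite{FR}, entire multipliers for M\"untz sequences \cite{LK}, the Lebeau--Robbiano iteration \cite{LR} and its telescoping form \cite{miller}, and the passage from waves to parabolic equations and cascades \cite{russell,ABL}.

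\subsection*{Notational setting}
We denote by $A=-\Delta$ the Dirichlet Laplacian, and by $(e_n)_{n\ge0}$ a real orthonormal basis of eigenfunctions with eigenvalues $0<\lambda_0\le\lambda_1\le\cdots$. Recall that $e_0$ does not vanish in $G$. We set
\[
\gamma=1/\alpha>1,\qquad\mu_n=\lambda_n^\gamma,\qquad a_n=\langle y_0,e_n\rangle,\qquad H_\lambda=\operatorname{span}\{e_n:\lambda_n\le\lambda\}.
\]
The symbol $\|\cdot\|$ is the norm of $L^2(G)$ or $L^2(\Gamma_0)$, and $\hat v$ is the Laplace transform of $v$. Zeros and poles are counted with multiplicity. The constants $c,C>0$ may change from line to line.

Let $\mathcal E_T$ be the space of Laplace transforms of distributions supported in $[0,T]$. By the Paley--Wiener--Schwartz theorem, it consists of the entire functions that satisfy, for some $C$ and $k$,
\begin{equation}\label{PW}
|W(p)|\le C(1+|p|)^ke^{T\max(0,-\Re p)} .
\end{equation}
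The union $\mathcal E=\bigcup_T\mathcal E_T$ is an algebra. It contains the polynomials and is invariant under positive dilations. For the facts on entire functions used below, see \cite{levin}.

\section{Miscellanea on fractional calculus and control to rest}\label{sec2}
\subsection{Fractional calculus}
The Mittag--Leffler functions $E_{\alpha,\beta}(z)=\sum_{k\ge0}z^k/\Gamma(\alpha k+\beta)$ satisfy, for $x\in\mathbb R$, $\Re p>0$ and $\beta\in\{\alpha,1\}$,
\begin{gather}
|E_{\alpha,1}(\ii x)|\le C,\qquad|E_{\alpha,\alpha}(\ii x)|\le C(1+|x|)^{-2},\label{ML}\\
\int_0^\infty e^{-pt}t^{\beta-1}E_{\alpha,\beta}(-\ii xt^\alpha)\dd t=\frac{p^{\alpha-\beta}}{p^\alpha+\ii x};\label{MLlap}
\end{gather}
see \cite[Chapter 1]{podlubny}. The exponent $2$ appears because the first term of the asymptotic expansion of $E_{\alpha,\alpha}$ vanishes. Formula \eqref{MLlap} gives the second equality in \eqref{Phi}. Set
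\[
\theta_\alpha=\max\Big(0,\pi-\frac\pi{2\alpha}\Big)<\frac\pi2,\qquad\Sigma=\{p\ne0:|\arg p|<\pi-\theta_\alpha\},
\]
and fix $\theta\in(\theta_\alpha,\frac\pi2)$. Since $|p^\alpha+\ii\xi|\ge\Re p^\alpha$, the function $\Phi$ is holomorphic in $\Sigma$, and
\begin{equation}\label{Phibound}
|p\Phi(p)|\le\frac1{\cos(\alpha\arg p)}\quad\text{in }\Sigma,\qquad\lim_{p\to+\infty}p\Phi(p)=1 .
\end{equation}
In particular, $p\Phi(p)$ is bounded outside the sector $|\arg(-p)|<\theta$, whose opening is less than $\pi$.

\begin{defn}
A real random variable $\xi$ belongs to the \emph{M\"untz class} $\M_\alpha$ if $\Phi$ is the quotient of two entire functions of order at most one, and the poles $p_j$ of this quotient are nonzero and satisfy $\sum_j1/|p_j|<\infty$.
\end{defn}

These poles lie outside $\Sigma$, so that $|\arg(-p_j)|\le\theta_\alpha$.

\begin{lem}\label{lem:PW}
Let $\xi$ be a real random variable.
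\begin{enumerate}
\item[(a)] The function $\Phi$ is not the restriction of an element of $\mathcal E$.
\item[(b)] If $\Phi$ is a quotient of two elements of $\mathcal E$ and has no pole at $0$, then $\xi\in\M_\alpha$.
\item[(c)] If $\xi\in\M_\alpha$, $\mu>0$, and $W\in\mathcal E_T$ vanishes at all the points $\mu p_j$, then $\Phi(\cdot/\mu)W\in\mathcal E_T$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Otherwise $p\Phi(p)$ is entire of exponential type. By \eqref{Phibound} and the Phragm\'en--Lindel\"of principle it is bounded, hence constant. But it vanishes at $0$ and tends to $1$ at $+\infty$.

(b) The poles of $\Phi$ are zeros of some $W\not\equiv0$ satisfying \eqref{PW}. The function $e^{Tp}W(p)/(1-p)^k$ is bounded in the left half-plane, so Blaschke's condition gives $\sum|\Re p_j|/(1+|p_j|^2)<\infty$. Since $|\Re p_j|\ge|p_j|\cos\theta_\alpha$, we obtain $\sum1/|p_j|<\infty$.

(c) The function $F=\Phi(\cdot/\mu)W$ is entire. It is a quotient of entire functions of order at most one, so its order is at most one. By \eqref{Phibound}, it satisfies \eqref{PW} outside the sector $|\arg(-p)|<\theta$. The Phragm\'en--Lindel\"of principle, applied to $e^{Tp}F(p)/(1-p)^k$, extends this bound to the sector.
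\end{proof}

\subsection{Averaged controllability to rest}
As in \cite{BCEM}, the solution of \eqref{sys} is
\begin{equation}\label{sol}
y(t)=\sum_n\Big[a_nE_{\alpha,1}(-\ii\xi\lambda_nt^\alpha)+b\int_0^ts^{\alpha-1}E_{\alpha,\alpha}(-\ii\xi\lambda_ns^\alpha)u_n(t-s)\dd s\Big]e_n,
\end{equation}
where $u_n(t)=\int_{G_0}u(t)e_n$. For \eqref{sysRL}, we take $b=1$ and replace $u_n$ by $I^{1-\alpha}_{0,t}u_n$. For \eqref{sysB}, Green's formula leads to \eqref{sol} with
\[
b=\ii\xi,\qquad u_n(t)=-\int_{\Gamma_0}u(t)\,\partial_\nu e_n,
\]
and this defines the solution. A boundary control therefore carries the gain $\ii\xi$ automatically.

We denote by $Y_n$ and $U_n$ the Laplace transforms of $\langle\tilde y(\cdot),e_n\rangle$ and $u_n$. Note that $U_n\in\mathcal E_T$. We also set
\[
\Phi_n(p)=\mu_n^{-1}\Phi(p/\mu_n),\qquad K_b(p)=\E\Big[\frac b{p^\alpha+\ii\xi}\Big].
\]

\begin{prop}\label{prop:lap}
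For the three systems, $\tilde y=\E y$ belongs to $C([0,\infty);L^2(G))$ and grows at most polynomially. For $\Re p>0$,
\begin{align}
Y_n&=a_n\Phi_n+\lambda_n^{-1}K_b(p/\mu_n)U_n&&\text{for \eqref{sys}},\label{L1}\\
Y_n&=\lambda_n^{-1}U_n+\Phi_n\cdot(a_n-\lambda_n^{-1}pU_n)&&\text{for \eqref{sys} with $b=\ii\xi$, and for \eqref{sysB}},\label{L2}\\
Y_n&=\Phi_n\cdot(a_n+U_n)&&\text{for \eqref{sysRL}}.\label{L3}
\end{align}
\end{prop}
\begin{proof}
By \eqref{ML}, the operator norm on $L^2(G)$ of the convolution kernel in \eqref{sol} is at most $C|b|s^{\alpha-1}(1+|\xi|\lambda_0s^\alpha)^{-2}$. Its integral over $(0,t)$ is at most $C(1+t^\alpha)|b|/(1+|\xi|)$. This covers \eqref{sys}, and also \eqref{sysRL}, because $I^{1-\alpha}_{0,t}u$ is bounded.

For \eqref{sysB}, the numbers $u_n/\lambda_n$ are the coefficients of the harmonic extension of $\one_{\Gamma_0}u$. This extension is bounded in $H^{1/2}(G)\subset D(A^{1/8})$; see \cite{LM}. With $x=|\xi|s^\alpha$, the kernel acting on it has norm from $D(A^{1/8})$ to $L^2(G)$ at most
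\[
Cs^{-1}\sup_{\lambda\ge\lambda_0}x\lambda^{7/8}(1+x\lambda)^{-2}\le Cs^{-1}\min(x^{1/8},x^{-1}).
\]
The integral of this bound over $(0,\infty)$ is bounded independently of $\xi$.

In each case $y$ is continuous, and dominated convergence gives the first assertion. Fubini's theorem and \eqref{MLlap} give \eqref{L1}. The other two formulas follow from $K_{\ii\xi}(p)=1-p\Phi(p)$ and $K_1(p)=p^{1-\alpha}\Phi(p)$.
\end{proof}

\begin{defn}
A control $u$, vanishing for $t>T$, \emph{steers $y_0$ to rest in average at time $T$} if $\tilde y(t)=0$ for all $t\ge T$. A system is \emph{averaged controllable to rest at time $T$} if there is $C>0$ such that every $y_0\in L^2(G)$ admits such a control, of norm at most $C\|y_0\|$.
\end{defn}

Since the Laplace transform is injective, $u$ steers $y_0$ to rest in average at time $T$ exactly when $Y_n\in\mathcal E_T$ for all $n$.

\section{Lack of averaged controllability to rest}\label{sec3}
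\begin{theorem}\label{thm:nec}
Let $\xi\notin\M_\alpha$ and $T>0$.
\begin{enumerate}
\item[(a)] For \eqref{sys} with $b=\ii\xi$, and for \eqref{sysB}, no $y_0\ne0$ can be steered to rest in average, even if $G_0=G$ or $\Gamma_0=\partial G$.
\item[(b)] Assume $|G\setminus G_0|>0$. For \eqref{sys} with any gain, and for \eqref{sysRL}, the datum $y_0=e_0$ cannot be steered to rest in average.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we assume that all the $Y_n$ belong to $\mathcal E$, and we verify the hypothesis of Lemma \ref{lem:PW}(b).

(a) Choose $n$ with $a_n\ne0$. By \eqref{L2}, $\Phi_n=(\lambda_nY_n-U_n)/(\lambda_na_n-pU_n)$, and the denominator does not vanish at $0$.

(b) For \eqref{sysRL}, the function $e_0+\int_0^T\one_{G_0}u\dd t$ is nonzero on $G\setminus G_0$. Hence $a_n+U_n(0)\ne0$ for some $n$, and we conclude by \eqref{L3}.

For \eqref{sys}, suppose first that $U_n\equiv0$ for all $n\ge1$. Then $\one_{G_0}u(t)=u_0(t)e_0$. Restricting to $G\setminus G_0$ gives $u_0=0$. Thus $\Phi_0=Y_0\in\mathcal E$, which contradicts Lemma \ref{lem:PW}(a).

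Therefore $U_n\not\equiv0$ for some $n\ge1$, and \eqref{L1} gives $K_b(p/\mu_n)=\lambda_nY_n/U_n$. So $K_b$ is a quotient of elements of $\mathcal E$. For $0<p<1$ we have $|p^\alpha+\ii\xi|\ge p^\alpha(1+|\xi|)/2$, whence $|K_b(p)|\le Cp^{-\alpha}$. As $\alpha<1$, the function $K_b$ has no pole at $0$. By \eqref{L1} with $n=0$, the function $\Phi$ is then also a quotient of elements of $\mathcal E$ without a pole at $0$.
\end{proof}

\begin{theorem}\label{thm:unit}
System \eqref{sys} with $b=1$ is not averaged controllable to rest, for any $\xi$, $G_0$ and $T$.
\end{theorem}
\begin{proof}
Suppose that it is. Let $u^{(n)}$ steer $e_n$ to rest in average, with $\|u^{(n)}\|_\infty\le C$, and set $v_n(t)=\lambda_n^{-1}u^{(n)}_n(t/\mu_n)$. Evaluating \eqref{L1} at $\mu_np$ gives
\[
\Phi+K_1\hat v_n\in\mathcal E\qquad\text{for all }n .
\]
If two of the $v_n$ were different, then $K_1$ would extend meromorphically to $\mathbb C$. So would $\Phi$, and then $p^{1-\alpha}=K_1/\Phi$, which is impossible. Hence all the $v_n$ coincide. Since $\|v_n\|_\infty\le C/\lambda_n$, they vanish. Then $\Phi\in\mathcal E$, which contradicts Lemma \ref{lem:PW}(a).
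\end{proof}

\section{The M\"untz class of random variables}\label{sec4}
Let $\mathcal L_\alpha$ be the class of random variables such that $\varphi^{(\xi)}_{\alpha,1}(-t^\alpha)=Q(t)e^{-t}$ for some polynomial $Q$. Equivalently, $\Phi$ is a polynomial in $1/(1+p)$. Clearly $\mathcal L_\alpha\subset\M_\alpha$.

\begin{theorem}\label{thm:class}
\begin{enumerate}
\item[(a)] If $\alpha<\frac12$, then $\M_\alpha$ is empty.
\item[(b)] We have $\xi\in\M_{1/2}$ if and only if the law of $\xi$ is symmetric and carried by a finite or countable set $\{\pm x_j\}$, with $x_j>0$ and $\sum_jx_j^{-2}<\infty$.
\item[(c)] If $\frac12<\alpha<1$, every probability density on $\mathbb R$ is an $L^1$-limit of densities of variables in $\mathcal L_\alpha$. In particular, the laws of these variables are weakly dense among all probability laws.
\end{enumerate}
\end{theorem}

We first show how to produce a law from a rational function. Let $\frac12<\alpha<1$. Then $\zeta\mapsto\zeta^\gamma$ maps the closed right half-plane bijectively onto $\overline\Sigma$, and $-1\notin\overline\Sigma$. For $\Psi$ continuous on $\overline\Sigma$, define
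\[
C_\Psi(\zeta)=\zeta^{\gamma-1}\Psi(\zeta^\gamma),\qquad\rho_\Psi(x)=\pi^{-1}\Re C_\Psi(-\ii x).
\]
In this variable, \eqref{Phi} reads $C_\Phi(\zeta)=\E[(\zeta+\ii\xi)^{-1}]$. The real part of this function is $\pi$ times the Poisson integral of the law of $\xi$.

\begin{lem}\label{lem:real}
Let $\frac12<\alpha<1$. Let $\Psi$ be a rational function with no pole in $\overline\Sigma$, such that $p\Psi(p)\to1$ at infinity. If $\rho_\Psi\ge0$, then $\rho_\Psi$ is a probability density, and the associated function $\Phi$ equals $\Psi$.
\end{lem}
\begin{proof}
The function $C_\Psi$ is holomorphic in the right half-plane and continuous up to the boundary. At infinity it equals $1/\zeta+O(|\zeta|^{-1-\gamma})$. Hence $\rho_\Psi$ is integrable, and the bounded harmonic function $\Re C_\Psi$ is the Poisson integral of its boundary values. It follows that $C_\Psi(\zeta)-\int\rho_\Psi(x)(\zeta+\ii x)^{-1}\dd x$ is an imaginary constant. Letting $\zeta\to+\infty$ shows that this constant is zero. Multiplying by $\zeta$ and letting $\zeta\to+\infty$ again gives $\int\rho_\Psi=1$.
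\end{proof}

\begin{exa}\label{ex}
For $\Psi(p)=1/(1+p)$, a direct computation gives
\begin{equation}\label{rho}
\rho_\Psi(x)=\frac{\sin(\pi\gamma/2)}\pi\,\frac{|x|^{\gamma-1}}{|1+(-\ii x)^\gamma|^2}=\rho_\alpha(x).
\end{equation}
So $\xi_\alpha$ has $\Phi(p)=1/(1+p)$. By \eqref{Phi}, the same is true of the Rademacher variable when $\alpha=\frac12$.

Now let $\alpha\in[\frac12,1)$, and let $V$ be independent of $\xi_\alpha$. Assume that $V$ takes distinct values $v_j>0$, finitely many or tending to infinity, with probabilities $m_j>0$. The variable $\xi=V^\alpha\xi_\alpha$ has $\Phi(p)=\sum_jm_j/(p+v_j)$. It belongs to $\M_\alpha$ if and only if $\sum1/v_j<\infty$. Indeed, in that case $D(p)=\prod_j(1+p/v_j)$ and $D\Phi$ are entire and bounded by $C\prod_j(1+|p|/v_j)\le Ce^{C|p|}$.
\end{exa}

\begin{proof}[Proof of Theorem \ref{thm:class}]
(a) Here $\Sigma=\mathbb C\setminus(-\infty,0]$, and \eqref{Phibound} bounds $p\Phi(p)$ on $\Sigma$ by $1/\cos(\alpha\pi)$. If $\Phi$ is meromorphic, then $p\Phi(p)$ is a bounded entire function. Thus $\Phi=1/p$, which has a pole at $0$.

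(b) Sufficiency is contained in Example \ref{ex}. Conversely, let $\xi\in\M_{1/2}$. Then $C(\zeta)=\zeta\Phi(\zeta^2)$ is an odd meromorphic function, regular at $0$, which equals $\E[(\zeta+\ii\xi)^{-1}]$ for $\Re\zeta>0$. Its real part is positive in the right half-plane, hence negative in the left one. It therefore vanishes on the imaginary axis away from the poles.

By the Stieltjes inversion formula, the law is carried by the points $x$ such that $-\ii x$ is a pole of $C$. These poles are simple, because $|C(\zeta)|\le1/\Re\zeta$, and the mass of $\{x\}$ is the residue at $-\ii x$. An odd function has equal residues at opposite points, so the law is symmetric. The points $-x_j^2$ are poles of $\Phi$, whence $\sum x_j^{-2}<\infty$.

(c) Let $\varepsilon\in(0,\frac12)$. It suffices to approximate a density $\rho_0\in C_c^\infty(\mathbb R\setminus\{0\})$.

\textbf{Step 1.} We cancel two moments. Let $\chi$ be a smooth even density supported in $1<|x|<2$, and let $\chi_L=L^{-1}\chi(\cdot/L)$. Set
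\[
\rho_1=(1-2\varepsilon)\rho_0+\varepsilon(1+s_1\operatorname{sgn}x)\chi_L+\varepsilon(1+s_2\operatorname{sgn}x)\chi_{1/L}.
\]
The conditions $\int x\rho_1=\int x^{-1}\rho_1=0$ prescribe values of $Ls_1+s_2/L$ and $s_1/L+Ls_2$ that do not depend on $L$. For large $L$ the solution satisfies $|s_1|,|s_2|\le1$. Then $\rho_1$ is a density and $\|\rho_1-\rho_0\|_{L^1}\le4\varepsilon$.

The transform $\int\rho_1(x)(\zeta+\ii x)^{-1}\dd x$ extends continuously to $\Re\zeta\ge0$. By the two moment conditions, it is $O(\zeta)$ at $0$ and $1/\zeta+O(\zeta^{-3})$ at infinity. So the function $\Psi_1$ associated with $\rho_1$ by \eqref{Phi} satisfies
\[
\Psi_1(p)=O(|p|^{2\alpha-1})\ \text{ at }0,\qquad\Psi_1(p)=1/p+O(|p|^{-1-2\alpha})\ \text{ at infinity}.
\]

\textbf{Step 2.} We approximate while preserving positivity. The density $\rho_2=(1-\varepsilon)\rho_1+\varepsilon\rho_\alpha$ is associated with $\Psi_2=(1-\varepsilon)\Psi_1+\varepsilon/(1+p)$, and $\rho_{\Psi_2}=\rho_2$. Since $2\alpha>1$, the function
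\[
h(p)=(1+p)^2\Big(\Psi_2(p)-\frac1{1+p}\Big)
\]
is continuous on $\overline\Sigma\cup\{\infty\}$ and holomorphic in $\Sigma$. The map $p\mapsto1/(1+p)$ sends $\overline\Sigma\cup\{\infty\}$ onto a compact Jordan region of $\mathbb C$. By Mergelyan's theorem, there is a polynomial $P$ such that $|h(p)-P(1/(1+p))|\le\varepsilon\sin(\pi\gamma/2)$ on $\overline\Sigma$. Define
\[
\Psi(p)=\frac1{1+p}+\frac1{(1+p)^2}P\Big(\frac1{1+p}\Big).
\]
By \eqref{rho}, $|\rho_\Psi-\rho_2|\le\varepsilon\rho_\alpha$. Hence $\rho_\Psi\ge0$ and $\|\rho_\Psi-\rho_0\|_{L^1}\le7\varepsilon$. By Lemma \ref{lem:real}, $\rho_\Psi$ is the density of a variable in $\mathcal L_\alpha$.
\end{proof}

\begin{rmk}
If $\xi\in\M_\alpha$, then $\Re\Phi(p)=p^{2\alpha-1}\E[(p^{2\alpha}+\xi^2)^{-1}]$, defined for $p>0$, is real analytic up to $p=0$. This excludes every law with a continuous density that is positive at $0$, for which $\Re\Phi(p)\sim cp^{\alpha-1}$. When $\alpha\ne\frac12$, it also excludes every law bounded away from $0$, for which $\Re\Phi(p)\sim cp^{2\alpha-1}$. In particular, the complement of $\M_\alpha$ is also dense.
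\end{rmk}

\section{Averaged controllability to rest}\label{sec5}
\begin{theorem}\label{thm:main}
Let $G$ be a bounded Lipschitz locally star-shaped domain, and let $G_0\subset G$ be measurable with $0<|G_0|<|G|$. Let $\alpha\in(0,1)$ and $T>0$. For any real random variable $\xi$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\xi\in\M_\alpha$;
\item[(ii)] system \eqref{sys} with $b=\ii\xi$ is averaged controllable to rest at time $T$;
\item[(iii)] system \eqref{sys} is averaged controllable to rest at time $T$ for some gain $b$;
\item[(iv)] system \eqref{sysRL} is averaged controllable to rest at time $T$.
\end{enumerate}
Moreover, (i) implies the other statements also when $|G_0|=|G|$.
\end{theorem}

We need two lemmas. The first follows from \cite[Theorems 3 and 5]{AEWZ}; see also \cite[Lemma 5.4]{BCEM}.

\begin{lem}\label{lem:spec}
If $G$ is as above and $|G_0|>0$, then $\|z\|\le Ce^{C\sqrt\lambda}\|z\|_{L^1(G_0)}$ for all $\lambda>0$ and $z\in H_\lambda$.
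\end{lem}

The second lemma solves the moment problem for one mode. For $\xi\in\M_\alpha$, we fix $c_0>0$ such that $\Re p_j<-c_0$ for all $j$.

\begin{lem}\label{lem:mom}
Let $\xi\in\M_\alpha$ and $\tau_*>0$. There is $C>0$ with the following property. Let $\mu,\tau>0$ satisfy $\mu\tau\ge\tau_*$, and let $H$ be holomorphic in $\Re p<0$, with $|H|\le1$ on $\Re p\le-c_0\mu$. Then there is a function $v$ supported in $[\tau,2\tau]$ such that $\hat v-H$ vanishes at all the points $\mu p_j$, and
\[
\|v\|_\infty\le C\mu\,e^{-c_0\mu\tau/2}.
\]
\end{lem}
\begin{proof}
It suffices to treat $\mu=1$. Indeed, if $v_1$ solves that case for $H(\mu\,\cdot)$ and $\mu\tau$, we take $v(t)=\mu v_1(\mu t)$. Set $\varepsilon=\frac18\tau_*\cos\theta$ and
\[
S=\{\zeta:|\arg(-\zeta)|<\theta,\ \Re\zeta<-c_0\}.
\]
This open set contains all the $p_j$.

\textbf{Step 1.} We construct a multiplier. Let $\sigma(z)=(1-e^{-z})/z$. The elementary inequality $\sin^2x\le x^2/(1+x^2/3)$ gives $|\sigma(\ii x)|^2\le(1+x^2/12)^{-1}$ for real $x$. Choose an integer $J$ and $a>0$ such that $(2J+2)a+8\sum_{j>J}1/|p_j|\le\varepsilon$, and define
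\[
W(p)=\sigma(ap)^{2J+2}\prod_j\Big(1-\frac{p^2}{p_j^2}\Big)\prod_{j>J}\sigma\Big(\frac{4p}{|p_j|}\Big)^2 .
\]
The factors involving $\sigma$ form the Laplace transform of a probability measure on $[0,\varepsilon]$. The remaining product has exponential type zero. On the imaginary axis, the two factors with the same index $j>J$ have a product of modulus at most one. Thus $|W(\ii x)|\le C(1+x^2)^{-1}$. By the Paley--Wiener theorem, $W=\hat w$ for a continuous function $w$ supported in $[0,\varepsilon]$.

The function $W$ has no zero on $\partial S$. On the rays $\arg(-\zeta)=\pm\theta$, the argument of $\zeta^2/p_j^2$ stays at a positive distance from $2\pi\mathbb Z$, and $|\sigma|$ is bounded from below. Hence, on these rays, the logarithm of the modulus of each factor of index $j$ is at least $-C\min(1,|\zeta|/|p_j|)$. By dominated convergence, $\sum_j\min(1,|\zeta|/|p_j|)=o(|\zeta|)$. Consequently,
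\begin{equation}\label{Wlow}
|W(\zeta)|\ge ce^{-\varepsilon|\zeta|},\qquad\zeta\in\partial S .
\end{equation}

\textbf{Step 2.} We interpolate by Hermite's formula. The function
\[
w_\zeta(t)=-\one_{[0,\varepsilon]}(t)\int_t^\varepsilon e^{\zeta(t-s)}w(s)\dd s
\]
satisfies $|w_\zeta|\le Ce^{\varepsilon|\zeta|}$ and $\hat w_\zeta(p)=(W(\zeta)-W(p))/(\zeta-p)$. Orient $\partial S$ positively and set
\[
v(t)=\frac1{2\pi\ii}\int_{\partial S}\frac{e^{\zeta\tau}H(\zeta)}{W(\zeta)}\,w_\zeta(t-\tau)\dd\zeta .
\]
This function is supported in $[\tau,\tau+\varepsilon]\subset[\tau,2\tau]$. On $\partial S$ we have $2\varepsilon|\zeta|\le\frac\tau4|\Re\zeta|$ and $|\Re\zeta|\ge c_0$. Therefore \eqref{Wlow} gives
\[
|v(t)|\le C\int_{\partial S}e^{-\frac34\tau|\Re\zeta|}\,|\mathrm d\zeta|\le Ce^{-c_0\tau/2}.
\]
For $p\in S$, Cauchy's formula applied to $e^{\zeta\tau}H(\zeta)$ yields
\[
\hat v(p)=H(p)-W(p)\,\frac{e^{-p\tau}}{2\pi\ii}\int_{\partial S}\frac{e^{\zeta\tau}H(\zeta)}{W(\zeta)(\zeta-p)}\dd\zeta .
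\]
The last integral is holomorphic in $S$, and $W$ vanishes at the $p_j$ with the required multiplicities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (ii) implies (iii). Each of (iii) and (iv) implies (i), by Theorem \ref{thm:nec}(b). We now assume (i) and $|G_0|>0$, and we prove (ii) and (iv) in three steps.

\textbf{Step 1.} We reduce the problem to interpolation. Set $F_n(p)=\lambda_na_n/p$ for (ii), and $F_n(p)=-a_n$ for (iv). Since $\lambda_n/\mu_n$ is bounded, in both cases
\begin{equation}\label{Fn}
|F_n(p)|\le C\|y_0\|\qquad\text{for }\Re p\le-c_0\mu_n .
\end{equation}
By \eqref{L2}, \eqref{L3} and Lemma \ref{lem:PW}(c), it suffices to find $u$ such that $\|u\|_\infty\le C\|y_0\|$ and
\begin{equation}\label{interp}
\text{for every $n$, the function $U_n-F_n$ vanishes at all the points $\mu_np_j$.}
\end{equation}

\textbf{Step 2.} We construct the control. For $k\ge1$, set
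\[
\Lambda_k=\{n:2^{k-1}\lambda_0\le\lambda_n<2^k\lambda_0\},\qquad\tau_k=\kappa2^{-k/2},\qquad t_k=t_{k-1}+2\tau_k,
\]
where $t_0=0$ and $\kappa$ is chosen so that $t_k\to T$. For $n\in\Lambda_k$ we have $\mu_n\tau_k\ge\tau_*2^{k(\gamma-1/2)}$, with $\tau_*>0$ independent of $n$ and $k$. By Lemma \ref{lem:spec} and the Hahn--Banach theorem, for each $n\in\Lambda_k$ there is $q_n\in L^\infty(G_0)$ such that
\begin{equation}\label{bio}
\int_{G_0}q_ne_m=\delta_{nm}\quad\text{for }m\in\Lambda_1\cup\dots\cup\Lambda_k,\qquad\|q_n\|_\infty\le Ce^{C2^{k/2}} .
\end{equation}

Suppose that $u$ has been defined on $(0,t_{k-1})$. Let $M_{k-1}=\|y_0\|+\|u\|_{L^\infty((0,t_{k-1})\times G_0)}$, with $M_0=\|y_0\|$. For $n\in\Lambda_k$, consider
\[
R_n(p)=e^{pt_{k-1}}\Big(F_n(p)-\int_0^{t_{k-1}}e^{-pt}u_n(t)\dd t\Big).
\]
By \eqref{Fn}, $|R_n|\le CM_{k-1}$ on $\Re p\le-c_0\mu_n$. Lemma \ref{lem:mom} gives a function $v_n$ supported in $[\tau_k,2\tau_k]$ such that $\hat v_n-R_n$ vanishes at all the points $\mu_np_j$, and
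\begin{equation}\label{vn}
\|v_n\|_\infty\le C\mu_ne^{-c_0\mu_n\tau_k/2}M_{k-1}.
\end{equation}
We define
\[
u(t)=\sum_{n\in\Lambda_k}v_n(t-t_{k-1})\,q_n,\qquad t_{k-1}<t<t_k .
\]
By induction, this defines $u$ on $(0,T)$.

Let $n\in\Lambda_k$. By \eqref{bio}, $u_n(t)=v_n(t-t_{k-1})$ on $(t_{k-1},t_k)$, and $u_n(t)=0$ for $t>t_k$. Hence $U_n-F_n=e^{-pt_{k-1}}(\hat v_n-R_n)$, and \eqref{interp} holds.

\textbf{Step 3.} We estimate the control. By Weyl's bound, $\Lambda_k$ has at most $C2^{kd/2}$ elements. Together with \eqref{bio} and \eqref{vn}, this gives
\[
M_k\le(1+\delta_k)M_{k-1},\qquad\delta_k=C\exp\big(C2^{k/2}-c2^{k(\gamma-1/2)}\big).
\]
Since $\gamma>1$, the series $\sum\delta_k$ converges. Therefore $\|u\|_\infty\le\|y_0\|\prod_k(1+\delta_k)\le C\|y_0\|$.
\end{proof}

\begin{cor}\label{cor:terminal}
Let $G$ be a bounded Lipschitz locally star-shaped domain, $|G_0|>0$, $T>0$ and $\xi\in\M_\alpha$. Then \eqref{sys} with $b=1$ is null averaged controllable at time $T$. That is, every $y_0\in L^2(G)$ admits a control with $\|u\|_\infty\le C\|y_0\|$ and $\tilde y(T)=0$.
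\end{cor}
\begin{proof}
Let $v$ steer $y_0$ to rest in average for \eqref{sysRL}, and take $u=I^{1-\alpha}_{0,t}v$ on $(0,T)$. The two solutions coincide on $[0,T]$.
\end{proof}

\section{Boundary averaged controllability to rest}\label{sec6}
In this section $\partial G$ is smooth, so that $\|\partial_\nu z\|\le C\|Az\|$. For any nonempty open $\Gamma_0\subset\partial G$, the heat equation satisfies
\begin{equation}\label{heat}
\|e^{-s_0A}z\|\le e^{C/s_0}\|\partial_\nu e^{-sA}z\|_{L^2((0,s_0)\times\Gamma_0)},\qquad0<s_0\le1,\quad z\in D(A);
\end{equation}
see \cite{FI,LR}, and \cite{FCZ} for the dependence on $s_0$. We say that $\Gamma_0$ \emph{observes waves} if there is $S_0>0$ such that
\begin{equation}\label{wave}
c\|A^{1/2}z\|\le\|\partial_\nu e^{\ii sA^{1/2}}z\|_{L^2((0,S_0)\times\Gamma_0)}\le C\|A^{1/2}z\|,\qquad z\in D(A).
\end{equation}
The upper bound always holds. The lower bound holds for $\Gamma_0=\partial G$ \cite{lions}, and more generally under the geometric control condition \cite{BLR}.

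\begin{theorem}\label{thm:boundary}
Let $\partial G$ be smooth, $\Gamma_0\subset\partial G$ be nonempty and open, and $\frac12\le\alpha<1$. Assume either that $\xi=\xi_\alpha$, or that $\xi\in\mathcal L_\alpha$ and $\Gamma_0$ observes waves. Then \eqref{sysB} is averaged controllable to rest at every time $T>0$.
\end{theorem}
\begin{proof}
We may assume $T\le1$. The only pole of $\Phi$ is $-1$. Let $m$ be its order, so that $m=1$ for $\xi_\alpha$. Given finite sums of eigenfunctions $z_0,\dots,z_{m-1}$, we write
\[
Z(t)=\sum_{k<m}t^kz_k,\qquad|Z|=\sum_{k<m}\|z_k\|,\qquad g_Z(t)=\partial_\nu e^{-tA^\gamma}Z(t)\big|_{\Gamma_0}.
\]
Steps 1 to 3 prove the observability inequality
\begin{equation}\label{obs}
\sum_{k<m}\|e^{-TA^\gamma}z_k\|\le C\int_0^T\|g_Z(t)\|\dd t .
\end{equation}

\textbf{Step 1.} Let $\lambda\ge1$, and assume that all the $z_k$ belong to $H_\lambda$. We show that
\begin{equation}\label{sup}
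|Z|\le e^{C\sqrt\lambda}N,\qquad\text{where }N=\sup_{t\ge0}\|g_Z(t)\|.
\end{equation}
For $0<\beta<1$ and $s>0$, Bernstein's theorem gives a probability measure $\pi_{\beta,s}$ on $[0,\infty)$ such that
\begin{equation}\label{subord}
e^{-s\mu^\beta}=\int e^{-t\mu}\dd\pi_{\beta,s}(t),\qquad\mu>0.
\end{equation}
If $m=1$, the choice $\beta=\alpha$ gives $\|\partial_\nu e^{-sA}z_0\|\le N$ for all $s>0$. Then \eqref{sup} follows from \eqref{heat} with $s_0=\lambda^{-1/2}$.

Now let $m\ge2$, so that \eqref{wave} holds, and take $\beta=\alpha/2$. We have
\[
(-\partial_\mu)^ke^{-s\mu^\beta}=e^{-s\mu^\beta}\sum_{j\le k}c_{jk}s^j\mu^{j\beta-k},\qquad c_{kk}=\beta^k,
\]
with constant coefficients $c_{jk}$. Differentiating \eqref{subord} in $\mu$, we obtain for $s>0$
\[
\int g_Z(t)\dd\pi_{\beta,s}(t)=\partial_\nu e^{-sA^{1/2}}X(s)=:F(s),\qquad X(s)=\sum_{j<m}s^jA^{j/2}\sum_{k\ge j}c_{jk}A^{-k\gamma}z_k .
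\]
The triangular matrix $(c_{jk})$ is invertible, so $|Z|\le C\lambda^C|X|$ and $|X|\le C\lambda^C|Z|$.

Put $P(s)=A^{1/2}X(-\ii s)$. On an interval $[a,a+S_0]$, expand $X(-\ii s)$ by Taylor's formula at $a$. Apply the lower bound in \eqref{wave} to the constant term, and the upper bound to the other terms. This gives
\[
\|P(a)\|\le C\sup_{a\le s\le a+S_0}\|F(-\ii s)\|+C\sum_{j\ge1}\|P^{(j)}(a)\|,
\]
with $C$ independent of $a$. By Markov's inequality, $\sup_{[0,L]}\|P^{(j)}\|\le CL^{-j}\sup_{[0,L]}\|P\|$. We take the supremum over $a\in[0,L]$ and fix $L$ large enough to absorb the last sum. With $r=L+S_0$, we obtain $|X|\le C\sup_{|s|\le r}\|F(s)\|$.

The function $F$ is entire. It satisfies $\|F\|\le N$ on $[0,\infty)$, and $\|F\|\le e^{C\sqrt\lambda}|Z|$ on $|s|\le2r$. We apply the two-constants theorem in the disc $|s|<2r$ slit along $[0,2r)$. It gives $\vartheta\in(0,1)$ such that $\|F\|\le N^\vartheta(e^{C\sqrt\lambda}|Z|)^{1-\vartheta}$ on $|s|\le r$. Combining these estimates proves \eqref{sup}.

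\textbf{Step 2.} Under the same assumptions, we show that
\begin{equation}\label{low}
|Z|\le e^{C\lambda/\tau}\int_0^\tau\|g_Z(t)\|\dd t,\qquad0<\tau\le1 .
\end{equation}
Let $|Z|=1$. For $\Re t\ge0$ we have $\|g_Z(t)\|\le C_1\lambda|1+t|^me^{-\mu_0\Re t}$, with $C_1\ge1$. By \eqref{sup}, the supremum $N$ is therefore attained at some $t_*\le C\sqrt\lambda$. The function $g=g_Z/(C_1\lambda(1+t)^m)$ is bounded by $1$ in the right half-plane, and $\|g(t_*)\|\ge e^{-C\sqrt\lambda}$.

If $t_*>\tau$, the harmonic measure of the slit $[0,\tau]$ in this half-plane, seen from $t_*$, equals $\frac2\pi\arcsin(\tau/t_*)\ge c\tau/\sqrt\lambda$. The two-constants theorem then gives $\sup_{[0,\tau]}\|g_Z\|\ge e^{-C\lambda/\tau}$. This bound is immediate if $t_*\le\tau$. Since $\|g_Z'\|\le C\lambda^{1+\gamma}$ on $[0,1]$, we obtain \eqref{low} with a larger $C$.

\textbf{Step 3.} We remove the frequency restriction. Set $h(t)=\sum_k\|e^{-tA^\gamma}z_k\|$ and $J=\int_0^T\|g_Z\|\dd t$. Let $0<\tau\le T/4$ and $\lambda\ge1$, and let $\Pi$ be the orthogonal projection onto $H_\lambda$. For $t\in[3\tau,4\tau]$,
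\[
\|g_{Z-\Pi Z}(t)\|\le C\,h(2\tau)\sup_{x\ge\lambda}xe^{-\tau x^\gamma}\le C\tau^{-\alpha}e^{-\tau\lambda^\gamma/2}h(2\tau).
\]
Also $\sum_k\|e^{-4\tau A^\gamma}(z_k-\Pi z_k)\|\le e^{-\tau\lambda^\gamma}h(2\tau)$. Translation by $3\tau$ is uniformly bounded and invertible on polynomials of degree less than $m$. Applying \eqref{low} to $e^{-3\tau A^\gamma}\Pi Z(3\tau+\cdot)$, we therefore find $C_2\ge1$ such that
\[
h(4\tau)\le e^{C_2\lambda/\tau}\big(J+e^{-\tau\lambda^\gamma/2}h(2\tau)\big).
\]
Let $\ell=(\gamma+1)/(\gamma-1)$. For $k\ge0$, choose $\tau=2^{-k-2}T$, define $\lambda$ by $\lambda^{\gamma-1}=2^{\ell+2}C_2\tau^{-2}$, and set $x_k=C_2\lambda/\tau$. Then $x_{k+1}=2^\ell x_k$ and $\tau\lambda^\gamma/2=2x_{k+1}$. Hence
\[
e^{-2x_k}h(2^{-k}T)\le e^{-x_k}J+e^{-2x_{k+1}}h(2^{-k-1}T).
\]
The function $h$ is bounded, so summing over $k$ gives \eqref{obs}.

\textbf{Step 4.} We construct the control. By \eqref{L2} and Lemma \ref{lem:PW}(c), it suffices that $e^{pT}(U_n(p)-\lambda_na_n/p)$ vanish to order $m$ at $-\mu_n$, for every $n$. This means that
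\begin{equation}\label{bmom}
\int_0^Tt^ke^{-\mu_nt}u_n(T-t)\dd t=d_{n,k}:=\lambda_na_n\,\partial_p^k\Big(\frac{e^{pT}}p\Big)\Big|_{p=-\mu_n},\qquad k<m .
\end{equation}
We have $|d_{n,k}|\le Ce^{-\mu_nT}|a_n|$. By \eqref{obs}, the linear functional $g_Z\mapsto-\sum_{n,k}d_{n,k}\langle z_k,e_n\rangle$ is well defined on a subspace of $L^1(0,T;L^2(\Gamma_0))$, with norm at most $C\|y_0\|$. By the Hahn--Banach theorem, it has the form $g\mapsto\int_0^T\!\int_{\Gamma_0}u(T-t)g(t)$ for some $u\in L^\infty(0,T;L^2(\Gamma_0))$ of norm at most $C\|y_0\|$. Taking $Z(t)=t^ke_n$ gives \eqref{bmom}.
\end{proof}

Theorems \ref{thm:nec}(a), \ref{thm:class} and \ref{thm:boundary} together give the following result.

\begin{cor}\label{cor:boundary}
Let $\partial G$ be smooth, $\Gamma_0\subset\partial G$ be nonempty and open, $\alpha\in(0,1)$ and $T>0$. There is a real random variable for which \eqref{sysB} is averaged controllable to rest at time $T$ if and only if $\alpha\ge\frac12$. If $\alpha>\frac12$ and $\Gamma_0$ observes waves, the laws with this property are weakly dense among all probability laws.
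\end{cor}

\begin{rmk}\label{rmk:res}
For boundary control, the condition $\xi\in\M_\alpha$ is necessary but not sufficient. Take $G=(0,\pi)$ and $\Gamma_0=\{0\}$, and take the law of Example \ref{ex} with $v_1=1$ and $v_2=4^\gamma$. Then $\mu_0=1$ and $\mu_1=4^\gamma$, so $\Phi_0$ and $\Phi_1$ both have a pole at $-4^\gamma$. By \eqref{L2}, the single number $\hat u(-4^\gamma)$ is prescribed once by $a_0$ and once by $a_1$. The two values are incompatible for $y_0=e_0$.
\end{rmk}

\section{Conclusion}\label{sec7}
For the interior controls of Theorem \ref{thm:main}, averaged controllability to rest depends only on $\alpha$ and on the law of the diffusivity, and it holds exactly on $\M_\alpha$. This class passes from empty to dense as $\alpha$ crosses $\frac12$. The effect is due to averaging alone, since no constant diffusivity belongs to $\M_\alpha$. It also requires the control to enter in a suitable way, as Theorem \ref{thm:unit} shows.

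Several questions remain open. We have not characterized the admissible laws for boundary control. Remark \ref{rmk:res} suggests that minimal times of the kind found in \cite{AKBGT} will appear there. We do not know whether the wave observability assumption in Theorem \ref{thm:boundary} can be removed. Finally, the controls that we construct depend on the exact law. It would be useful to estimate their cost along the approximations of Theorem \ref{thm:class}(c), and the residual motion of the average when the law is only approximately known.

\end{document}
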